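# Lost-Sales Problems with Kaplan Lead Times: Worst-Case Guarantees for Base-Stock and Capped Base-Stock Policies

Claude

*Autonomous unpublished manuscript*

We study a periodically reviewed stocking point with lost sales, linear costs, and i.i.d. demand with a finite mean. Lead times are random, independent of demand, and follow Kaplan's model, in which orders do not cross. The main result is that the long-run average cost of the best capped base-stock policy is at most four times the optimal cost, for every demand distribution, Kaplan lead-time distribution, and set of cost parameters. No cap is needed when a lost sale costs at least two thirds as much as holding a unit for the mean lead time plus one period. When it costs at least six times as much, the factor falls to two. In the same model, the best base-stock policy is asymptotically optimal as the lost-sales penalty grows. The proofs rest on an inequality that every policy satisfies at every integrable stopping time of the time-reversed input. Examples show that these policies have no constant-factor guarantee for i.i.d. lead times that cross, or for general noncrossing lead times.

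*Subject classifications:* inventory/production: lost sales; stochastic lead times; base-stock policies; approximation guarantees.

## 1. Introduction

We study one stocking point that is reviewed every period and loses any demand it cannot serve from stock. Demands are i.i.d. with finite mean $\mu>0$. Lead times are independent of demand and follow the model of Kaplan (1970), so orders arrive in sequence and the past says nothing about the lead time of the next order. As in Janakiraman and Roundy (2004), each unit of inventory position costs $h_1$ per period, each unit on hand costs a further $h_2$, and each lost sale costs $p$. We write $h=h_1+h_2$, and $\tau$ for the mean lead time plus one.

Janakiraman and Roundy proved that the expected cost of a base-stock policy is convex in its level, which makes the best level easy to find. They noted that these policies are suboptimal and that the optimal policy appears to be beyond analysis. We ask how much is given up by ordering on the basis of the inventory position alone.

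A *capped base-stock policy* orders up to a fixed level but never orders more than a fixed cap. The cap may be infinite. Under the assumptions above, we prove the following for long-run average cost.

1. The best capped base-stock policy costs at most **four** times the optimum over all nonanticipating policies. A search over one parameter achieves this bound.
2. The best ordinary base-stock policy costs at most $\max\{3,\,1+2h\tau/p\}$ times the optimum. It costs at most **twice** the optimum if $p\ge 6h\tau$.
3. The best base-stock policy exceeds the optimal cost by at most $h\mu\tau$, whatever the value of $p$, and it is asymptotically optimal as $p\to\infty$.

Lead times may be unbounded, and demand may have infinite variance. Two examples show that the first result fails for every constant if Kaplan's model is replaced by i.i.d. lead times that cross, or by arbitrary noncrossing lead times.

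The difficulty lies in bounding the optimal cost from below. With a constant lead time, all deliveries within the next lead time are fixed in advance. With a random lead time there may be no such window, and a policy can react to the delays it has observed.

We therefore read time backward. An order is independent of everything that happens from its own period onward. An observer who walks into the past and stops without looking ahead thus meets orders of average size. This gives one inequality for each stopping rule. The losses of a capped base-stock policy, on the other hand, are governed by an observer who selects intervals of the same reversed sequence with full foresight. We show that the advantage of foresight is controlled by the stock and the losses of an arbitrary policy.

## 2. Motivation and Literature Survey

Karlin and Scarf (1958) showed that base-stock policies are not optimal when sales are lost and the lead time is positive. Kaplan (1970) and Ehrhardt (1984) analyzed noncrossing random lead times with backorders, where the inventory position is a sufficient state. Nahmias (1979) proposed heuristics for the lost-sales version, and Janakiraman and Roundy (2004) proved the convexity result described above. Zipkin (2008) obtained structural properties of optimal lost-sales policies.

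Several results justify simple policies in a limit. For constant lead times and a large class of demand distributions, Huh et al. (2009) proved that base-stock policies are asymptotically optimal as the penalty grows. Goldberg et al. (2016) and Xin and Goldberg (2016) proved the same for constant orders as the lead time grows. Bai et al. (2023) treated long random lead times. Xin (2021) analyzed capped base-stock policies, which combine the two rules.

Levi et al. (2008) proved a factor of 2 for dual-balancing policies, and they describe extensions to capacities and stochastic lead times. Such a policy solves a new equation involving the whole pipeline in each period. Their result does not bound the cost of a rule with fixed parameters.

The closest results for such rules assume constant lead times. Xin (2026) proved a factor of $7/3$ for capped base-stock policies. Hu (2026) proved a tight factor of $\sqrt2$ for base-stock policies under continuous review and Poisson demand. For the closely related dual-sourcing model, Hu (2027) proved a factor of 2 for a capped family, a cost-dependent factor for dual-index policies, and $e/(e-1)$ for the better of the two. His proof also compares two families with an arbitrary policy and uses an optimal stopping problem. These constants are smaller than ours. To our knowledge, no uniform guarantee was known for base-stock or capped base-stock policies with random lead times.

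We borrow several standard ideas. Reading a recursion backward in time goes back to Loynes (1962). Lemma 1 is a path expansion of the kind used for timed event graphs (Baccelli et al. 1992). Comparing foresight with a threshold rule is familiar from prophet inequalities (Samuel-Cahn 1984). The use of Jensen's inequality in Lemma 7 follows Xin and Goldberg (2016). None of the inventory results cited above is used in our proofs.

## 3. Problem Definition

Let $D_n$, $q_n$, and $y_n$ be the demand, the order, and the sales in period $n$, and let $l_n=D_n-y_n$ be the lost sales. Periods are indexed by all integers. The system is empty before period 1, so $q_n=y_n=0$ for $n\le0$. Write $Q_n=\sum_{t\le n}q_t$ and $Y_n=\sum_{t\le n}y_t$.

**Assumption 1.** *The demands are i.i.d. and nonnegative, with mean $\mu\in(0,\infty)$.*

**Assumption 2 (Kaplan).** *The variables $\rho_n$ are i.i.d. and independent of the demands. They take values in $\{0,1,\dots\}\cup\{\infty\}$, with $P(\rho_n<\infty)>0$. In period $n$, every outstanding order placed in or before period $n-\rho_n$ is delivered.*

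The orders received by period $n$ are therefore those placed in or before period
$$\lambda_n=\sup_{t\le n}\,(t-\rho_t).$$
The lead time $L(t)$ of order $t$ is a function of $\rho_t,\rho_{t+1},\dots$. Its distribution is given by
$$P(L\ge k)=\prod_{j=0}^{k-1}P(\rho_0>j).$$
Hence $\tau=1+EL$ is finite.

In each period an order is placed, deliveries are received, and demand is served as far as stock allows. Thus, for every $n$,
$$Y_n=\min\{Y_{n-1}+D_n,\;Q_{\lambda_n}\}.\tag{3.1}$$
At the end of period $n$, the stock on hand is $i_n=Q_{\lambda_n}-Y_n$ and the inventory position is $\pi_n=Q_n-Y_n$.

A *policy* $\phi$ chooses $q_n\ge0$ as a measurable function of $(D_t,\rho_t)_{t<n}$ and an independent random seed. Let $h_1,h_2\ge0$, $h=h_1+h_2>0$, and $p>0$. The cost of a policy and the optimal cost are
$$C(\phi)=\limsup_{n\to\infty}\frac1n\sum_{t=1}^nE[h_1\pi_t+h_2i_t+p\,l_t],\qquad C^*=\inf_\phi C(\phi).$$
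Never ordering costs $p\mu$, so $C^*$ is finite.

The capped base-stock policy $(S,R)$, with $S\in[0,\infty)$ and $R\in[0,\infty]$, orders $q_n=\min\{R,S-\pi_{n-1}\}$. Equivalently,
$$Q_n=\min\{Q_{n-1}+R,\;Y_{n-1}+S\},\qquad n\ge1.\tag{3.2}$$
We write its cost as $C(S,R)$. The case $R=\infty$ is the base-stock policy.

We use only two one-parameter families. Their best costs are
$$C_{\rm base}=\inf_{S\ge0}C(S,\infty),\qquad C_{\rm cap}=\inf_{m\ge0}C(mR_m,R_m),$$
where
$$R_m=\frac{\mu}{\tau}\,E\min\{m,L+1\}.$$

## 4. Analytical Results

In §4.1 we bound the losses and the stock of a capped base-stock policy, path by path, in terms of two random variables $\Psi$ and $Z$. In §4.2 we bound the means of these variables in terms of the performance of an arbitrary policy.

### 4.1. Sample-Path Results

Fix a period $n\ge1$ and read the input backward from it. *Step* $j\ge1$ is period $n+1-j$, and we put
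$$d_j=D_{n+1-j},\qquad e_j=\rho_{n+1-j},\qquad d(a,b)=\sum_{j=a}^bd_j.$$
Empty sums are zero. The sequence $(d_j,e_j)$ is i.i.d., and its law does not depend on $n$. Stopping times refer to its natural filtration $(\mathcal F_t)$.

Define
$$g(k)=\min_{j\ge k}(j+e_j),\qquad g_t(k)=\min_{k\le j\le t}(j+e_j),\qquad g_t(t+1)=\infty.$$
Then $\lambda_{n+1-k}=n+1-g(k)$. In words, the newest order available at step $k$ was placed at step $g(k)$. The function $g$ is nondecreasing, $g(k)\ge k$, and each $g(k)$ is a stopping time. Also,
$$g(k)=\min\{g_t(k),\,g(t+1)\},\qquad k\le t+1.\tag{4.1}$$
Put $N=g(1)$. It has the distribution of $L+1$, so $EN=\tau$.

Fix $r\in[0,\mu]$. Later it will be the sales rate of the policy with which we compare. Define the deterministic function
$$c(i)=r\,E\min\{i,N\},\qquad 0\le i\le\infty.$$
It is nondecreasing with slope at most $r$, and it satisfies $c(0)=0$ and $c(\infty)=r\tau$. Let
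$$\Psi_t=\max\{\,d(k,t)+c(g_t(k)-t)\;:\;1\le k\le t+1,\ g_t(k)\ge t\,\},$$
$$Z=\max_{0\le j\le N}\{d(1,j)-c(j)\}.$$
The variable $\Psi_t$ is $\mathcal F_t$-measurable. It values a window $[k,g(k)]$ that has not ended before step $t$ at its demand so far plus $r$ times its expected remaining length. The variable $Z$ bounds what foresight can add to this value. Taking $k=t+1$ gives $\Psi_t\ge r\tau$. Clearly $0\le Z\le d(1,N)$.

Applying a finite stopping time $T\ge1$ repeatedly, each time to the remaining sequence, cuts the steps into *cycles* $(t_{a-1},t_a]$, where $t_0=0$. We use the following notation:

- $\Psi^{(a)}$ is $\Psi_T$ computed from the sequence that follows step $t_{a-1}$.
- $Z^{(a)}$ is $Z$ computed from the sequence that follows step $t_a$.
- $A_n$ is the number of cycles with $t_{a-1}<n$.

The cycles of $T=N$ are called *blocks*.

For a policy $(S,R)$, call an interval of steps $[k,u]$ *admissible* if $k\le n$ and $g(k)\le u\le g(n)$. If $R=\infty$, we also require $u=g(k)$ and use the convention $\infty\cdot0=0$. The *weight* of the interval is
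$$w(k,u)=d(k,u)-S-R\,(u-g(k)).$$
Let $W_n(S,R)$ be the largest total weight of a family of disjoint admissible intervals. The empty family is allowed.

**Lemma 1.** *Under the policy $(S,R)$,*
$$l_1+\dots+l_n\le S+W_n(S,R).$$

*Proof.* Write $Y^k=Y_{n+1-k}$ and $Q^k=Q_{n+1-k}$. Both vanish for $k>n$. For $k\le n$, equations (3.1) and (3.2) read
$$Y^k=\min\{d_k+Y^{k+1},\,Q^{g(k)}\},\qquad Q^k=\min\{R+Q^{k+1},\,S+Y^{k+1}\}.$$
The total loss is $d(1,n)-Y^1$. Starting from $Y^1$, repeatedly substitute a term that attains the minimum, until the superscript exceeds $n$.

A move from $Y^k$ to $Y^{k+1}$ contributes nothing to the loss. An excursion that leaves $Y^k$ for $Q^{g(k)}$ and returns from $Q^u$ to $Y^{u+1}$ contributes $w(k,u)$. The last excursion may fail to return. It then contributes $d(k,n)-R(n+1-g(k))^+$, which is at most $S+w(k,u)$ for $u=\max\{n,g(k)\}$. The intervals obtained are admissible and disjoint. □

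**Lemma 2.** *The following hold almost surely.*

*(a) Suppose $P(d(1,N)>S)>0$, and form cycles with*
$$T_S=\min\{t:\ d(k,t)>S\text{ for some }k\le t\text{ with }g_t(k)\ge t\}.$$
*This stopping time has finite mean, and $\Psi_{T_S}>S$. Moreover,*
$$W_n(S,\infty)\le\sum_{a=1}^{A_n}\big(\Psi^{(a)}+Z^{(a)}-S\big),\tag{4.2}$$
$$W_n(S,\infty)\le W_n(S',\infty)+(S'-S)A_n\qquad\text{for }S'\ge S.\tag{4.3}$$

*(b) If the cycles are the blocks, then for every $S\ge0$,*
$$W_n(S,r)\le\sum_{a=1}^{A_n}\big((\Psi^{(a)}-S)^++Z^{(a)}\big).\tag{4.4}$$

*Proof.* We begin with an observation used in both parts. Suppose $k$ lies in cycle $a$ and $g(k)\ge t$, where $t=t_a$. Put $i=g(k)-t$. By (4.1) and the monotonicity of $c$,
$$d(k,t)+c(i)\le\Psi^{(a)},\qquad i\le g(t+1)-t.\tag{4.5}$$

(a) The time $T_S$ is no later than the end of the first block whose demand exceeds $S$. That time has finite mean by Wald's identity. Since $c\ge0$, we have $\Psi_{T_S}>S$, so every term in (4.2) is positive.

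Take an optimal family whose members all have positive weight. Let $[k,g(k)]$ be a member that starts in cycle $a$. The stopping condition holds at step $g(k)$, so the interval contains $t=t_a$. Hence at most one member starts in each cycle, which gives (4.3). By (4.5), the weight of this member is at most
$$\Psi^{(a)}+\big[d(t+1,t+i)-c(i)\big]-S\le\Psi^{(a)}+Z^{(a)}-S.$$
This gives (4.2).

(b) Let an admissible interval $[k,u]$ start in block $a$. Then $g(k)\ge g(t_{a-1}+1)=t_a$, so the interval contains $t=t_a$. Thus at most one member of a disjoint family starts in each block. By (4.5),
$$w(k,u)\le\Psi^{(a)}-S+d(t+1,u)-c(i)-r(u-t-i).$$

The steps in $(t,u]$ form initial segments of consecutive blocks, with lengths $j_1,j_2,\dots$. Because $u\ge t+i$, the second part of (4.5) gives $j_1\ge i$. Since $c$ has slope at most $r$,
$$c(i)+r(u-t-i)\ge c(j_1)+c(j_2)+\cdots.$$
Therefore $w(k,u)$ is at most $\Psi^{(a)}-S$ plus the sum of $Z^{(b)}$ over those $b$ with $t_b+1\in(t,u]$.

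Disjoint intervals use different indices $b$. Each such index is at most $A_n$, because $u\le g(n)\le t_{A_n+1}$. Summing over the family proves (4.4). □

**Lemma 3.** *Under the policy $(S,R)=(rm,r)$, where $m\ge0$,*
$$i_n\le\Psi_N-d(1,N)+r\,E(m-N)^+.$$

*Proof.* In the notation of Lemma 1, $i_n=Q^N-Y^1$. Iterating (3.1) gives
$$Y^1=\min\Big\{d(1,N)+Y^{N+1},\ \min_{k\le N}\big[d(1,k-1)+Q^{g(k)}\big]\Big\}.$$
The inventory position never exceeds $S$, so $Q^N-Y^{N+1}\le rm$.

Let $k\le N$. Then $N\le g(k)\le g_N(k)$. The cap gives $Q^N-Q^{g(k)}\le r(g(k)-N)$. This difference is also at most $rm$, because $Q^{g(k)}\ge Y^k\ge Y^{N+1}$. Hence
$$i_n\le\max_{k\le N+1}\big\{r\min\{m,\,g_N(k)-N\}-d(1,k-1)\big\}.$$
For every fixed $i\in[0,\infty]$ we have $\min\{m,i\}\le\min\{i,N\}+(m-N)^+$. Taking expectations gives $r\min\{m,i\}\le c(i)+rE(m-N)^+$. The result follows from the definition of $\Psi_N$. □

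### 4.2. Arbitrary Policies in the Kaplan Lead-Time Model

A general policy need not be stationary, so we average along a subsequence of horizons. The next lemma is proved in the appendix.

**Lemma 4.** *Let $C(\phi)<\infty$. There are numbers $H\ge0$ and $r\in[0,\mu]$, and horizons $n_1<n_2<\cdots$, with the following properties. Put*
$$\delta=\mu-r,\qquad \bar S=H+r\tau,\qquad\langle X_n\rangle=\lim_{k\to\infty}\frac1{n_k}\sum_{n=1}^{n_k}EX_n.$$
*For every integer $j$ and every summable sequence of constants $a_u\ge0$,*
$$\langle q_{n+j}\rangle=r,\qquad\langle l_{n+j}\rangle=\delta,\qquad\Big\langle\sum_{u\ge0}a_uq_{n-u}\Big\rangle=r\sum_{u\ge0}a_u.$$
*Furthermore,*
$$\langle i_n\rangle=H,\qquad\langle\pi_n\rangle=H+r(\tau-1),\qquad\langle Q_n-Y_{n-1}\rangle=\bar S,$$
$$C(\phi)=hH+h_1r(\tau-1)+p\delta.\tag{4.6}$$

We call $(H,\delta)$ a *profile* of $\phi$. It records the mean stock on hand and the mean lost sales. The number $\bar S$ is the mean inventory position after ordering. From here through Theorem 9, we fix a policy of finite cost and one of its profiles, and we use its sales rate $r$ in the definitions of $c$, $\Psi$, and $Z$.

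The following inequality is the basis of all our guarantees.

**Lemma 5.** *For every stopping time $T\ge1$ with finite mean,*
$$E\Psi_T\le\bar S+\delta\,ET.$$

*Proof.* Let $K$ be the smallest index attaining the maximum in $\Psi_T$. It is $\mathcal F_T$-measurable. Put $U=g(K)$. By (4.1), $U\ge T$. The event $\{U\le t\}$ is the union of the events $\{T=s,\ K=k,\ g(k)\le t\}$ with $s\le t$, so $U$ is a stopping time.

The variable $g(T+1)-T$ is independent of $\mathcal F_T$ and is distributed as $N$. Thus $EU<\infty$, and (4.1) gives
$$r\,EU=r\,ET+E\,c(g_T(K)-T).\tag{4.7}$$

Under any policy, (3.1) implies
$$Y_n\le Y_{n+1-K}+d(1,K-1)\le Q_{n+1-U}+d(1,K-1).$$
Subtracting from $Q_n$, we obtain
$$\pi_n\ge\sum_{j\ge1}q_{n+1-j}\,\mathbf 1\{U>j\}-d(1,K-1).$$
The event $\{U>j\}$ depends only on the input in periods $n+1-j,\dots,n$. The order $q_{n+1-j}$ depends only on earlier input and the seed. They are therefore independent. Taking expectations and averaging over $n$ by Lemma 4,
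$$H+r(\tau-1)\ge r(EU-1)-E\,d(1,K-1).$$
Wald's identity gives $E\,d(1,K-1)=\mu ET-E\,d(K,T)$. Substituting this and (4.7) yields $\bar S\ge E\Psi_T-\delta ET$. □

A first consequence is that the profile of any policy controls the spread of the lead time.

**Corollary 6.** *We have $E(d(1,N)-\bar S)^+\le\delta\tau$. Also, there is an $m\ge0$ such that*
$$R_m=r,\qquad\mu E(N-m)^+=\delta\tau,\qquad\mu E(m-N)^+\le H.\tag{4.8}$$

*Proof.* Let $\theta=P(d(1,N)>\bar S)$. The first claim is trivial if $\theta=0$. Otherwise, let $T$ be the end of the first block whose demand exceeds $\bar S$. Then $ET=\tau/\theta$. Taking $k$ to be the first step of that block shows that $\Psi_T$ is at least the block's demand. Hence
$$E\Psi_T-\bar S\ge E(d(1,N)-\bar S)^+/\theta,$$
and Lemma 5 proves the first claim.

Since $N$ is independent of demand, Jensen's inequality now gives $E(\mu N-\bar S)^+\le\delta\tau$. The continuous function $x\mapsto\mu E(N-x)^+$ equals $\mu\tau\ge\delta\tau$ at zero. It therefore equals $\delta\tau$ at some $m\le\bar S/\mu$. For this $m$ we have $\mu E\min\{m,N\}=r\tau$. Thus $R_m=r$ and $\mu E(m-N)^+=\mu m-r\tau\le H$. □

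**Lemma 7.** $EZ\le2(H+\delta\tau)$.

*Proof.* Fix an integer $J\ge1$. For $0\le j\le J$, define
$$x_{n,j}=Q_n-Y_{n-1}-\sum_{u\ge0}q_{n-u}\,\mathbf 1\{L(n-u)\ge u+j\}.$$
This is the supply available for periods $n,\dots,n+j-1$ from orders placed in or before period $n$. The supply from later orders that arrives by period $n+J-1$ is
$$v_n=\sum_{u=1}^{J-1}q_{n+u}\,\mathbf 1\{L(n+u)<J-u\}.$$
Each order is independent of its own lead time, so Lemma 4 gives
$$\langle x_{n,j}\rangle=\bar S-rE(N-j)^+=H+c(j),\qquad\langle v_n\rangle=rE(J-N)^+.$$

Sales in periods $n,\dots,n+j-1$ are at most $x_{n,j}+v_n$. Therefore
$$\max_{0\le j\le J}\{D_n+\dots+D_{n+j-1}-x_{n,j}\}\le l_n+\dots+l_{n+J-1}+v_n.$$
The vector $(x_{n,j})_j$ is independent of $D_n,D_{n+1},\dots$. The function $x\mapsto E\max_j\{d(1,j)-x_j\}$ is convex and continuous. Applying Jensen's inequality to the expectation and to the average over $n$, we find
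$$E\max_{0\le j\le J}\{d(1,j)-c(j)\}\le H+\delta J+rE(J-N)^+.$$

Now average over $J$ with the distribution of $N$, which is independent of demand. If $N'$ is an independent copy of $N$, then
$$EZ\le H+\delta\tau+rE(N'-N)^+.$$
Take $m$ from Corollary 6. Since $(N'-N)^+\le(N'-m)^++(m-N)^+$ and $r\le\mu$, the last term is at most $\delta\tau+H$. □

## 5. Infinite-Horizon Results

We first compare stock and lost sales directly, without reference to the cost parameters.

We use one renewal fact. Suppose $ET<\infty$, and let $X^{(a)}$ be a fixed nonnegative integrable function of the sequence that follows step $t_{a-1}$. This sequence is independent of the event $\{a\le A_n\}=\{t_{a-1}<n\}$. By the elementary renewal theorem,
$$\frac1nE\sum_{a=1}^{A_n}X^{(a)}=\frac{EA_n}{n}\,EX^{(1)}\longrightarrow\frac{EX^{(1)}}{ET}.\tag{5.1}$$

**Theorem 8.** *Let Assumptions 1 and 2 hold, and let some policy have profile $(H,\delta)$. Put $B=H+\delta\tau$. Every profile $(H',\delta')$ of the base-stock policy with level $S$ satisfies the following bounds.*

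*(a) If $S=\bar S+2B$, then $\delta'\le\delta$ and $H'\le3H+2\delta\tau$.*

*(b) If $S=\bar S+B$, then $\delta'\le(1+\ln2)\delta$ and $H'\le2H+(1+\ln2)\delta\tau$.*

*(c) If $S=\bar S+\mu\tau$, then $\delta'\le\delta$ and $H'\le H+\mu\tau$.*

*Proof.* Under a base-stock policy, the position after ordering is always $S$. Lemma 4 gives $S=H'+(\mu-\delta')\tau$, that is,
$$H'=H+(S-\bar S)+\tau(\delta'-\delta).$$
It therefore suffices to prove the bounds on $\delta'$.

Let $\omega(S)=\limsup_nEW_n(S,\infty)/n$. By Lemma 1, $\delta'\le\omega(S)$. If $P(d(1,N)>S)=0$, then almost surely no interval has positive weight, and $\omega(S)=0$. Otherwise, (4.2), (5.1), and Lemma 5 give
$$\omega(S)\le\frac{E\Psi_{T_S}+EZ-S}{ET_S}\le\delta+\frac{\bar S+EZ-S}{ET_S}.$$
Thus $\omega(S)\le\delta$ whenever $S\ge\bar S+EZ$. Part (a) follows from Lemma 7, and part (c) follows from $EZ\le E\,d(1,N)=\mu\tau$.

If $B=0$, part (b) follows from part (a). Suppose $B>0$, and let $\bar S<s<s'$. We claim that
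$$\omega(s)\le\omega(s')+\frac{\delta\,(s'-s)}{s-\bar S}.$$
This is trivial if $P(d(1,N)>s)=0$. Otherwise $s<E\Psi_{T_s}\le\bar S+\delta ET_s$, and the claim follows from (4.3) and (5.1). Summing over a partition of $[\bar S+B,\bar S+2B]$ and letting its mesh tend to zero, we obtain
$$\omega(\bar S+B)\le\omega(\bar S+2B)+\delta\ln2\le(1+\ln2)\delta.\qquad\square$$

The extra stock of order $\delta\tau$ in Theorem 8 is expensive when the lead time is long. A cap removes it.

**Theorem 9.** *Let Assumptions 1 and 2 hold, and let some policy have profile $(H,\delta)$. Take $m$ from Corollary 6. Every profile $(H',\delta')$ of the policy $(mR_m,R_m)$ satisfies*
$$H'\le2H,\qquad\delta'\le4\delta+3H/\tau.$$

*Proof.* The policy is $(rm,r)$. Lemma 5 with $T=N$ gives
$$E\Psi_N\le\bar S+\delta\tau=H+\mu\tau.$$
By Lemma 3 and (4.8), $Ei_n\le H+rE(m-N)^+\le2H$ for every $n$.

Since $\Psi_N\ge r\tau$,
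$$E(\Psi_N-rm)^+\le(E\Psi_N-r\tau)+r(\tau-m)^+.$$
The first term is at most $H+\delta\tau$. The second is at most $rE(N-m)^+\le\delta\tau$. Lemma 1, (4.4), (5.1), and Lemma 7 now give
$$\tau\delta'\le(H+2\delta\tau)+EZ\le3H+4\delta\tau.\qquad\square$$

We can now prove the main result.

**Theorem 10.** *Let Assumptions 1 and 2 hold, with $h_1,h_2\ge0$, $h=h_1+h_2>0$, and $p>0$. Then*
$$\min\{C_{\rm base},C_{\rm cap}\}\le4\,C^*.$$
*More precisely:*

*(a) $C_{\rm base}\le\max\{3,\,1+2h\tau/p\}\,C^*$.*

*(b) If $p\ge6h\tau$, then $C_{\rm base}\le2C^*$.*

*(c) If $p\le2h\tau/3$, then $C_{\rm cap}\le4C^*$.*

*Proof.* Put $p'=p-h_1(\tau-1)$ and $\kappa=h_1\mu(\tau-1)\ge0$. By (4.6), a policy with profile $(H,\delta)$ costs $hH+p'\delta+\kappa$. If $p'\le0$, this is at least $p'\mu+\kappa=p\mu$. Never ordering is then optimal, and it belongs to both families.

Assume $p'>0$. Fix a policy $\phi$ of finite cost and write $C(\phi)=hH+G$, where $G=p'\delta+\kappa\ge p\delta$. Theorem 8(a) gives
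$$C_{\rm base}\le3hH+2h\tau\delta+G\le3hH+(1+2h\tau/p)\,G.$$
Theorem 8(b) gives
$$C_{\rm base}\le2hH+(1+\ln2)(1+h\tau/p)\,G,$$
and $(1+\ln2)\cdot\frac76<2$. Theorem 9 gives
$$C_{\rm cap}\le2hH+p'(4\delta+3H/\tau)+\kappa\le(2h+3p/\tau)H+4G.$$
Taking the infimum over $\phi$ proves (a), (b), and (c). Finally, the factor in (a) is at most 4 whenever $p\ge2h\tau/3$. □

**Theorem 11.** *Under the assumptions of Theorem 10, $C_{\rm base}\le C^*+h\mu\tau$. If $p\to\infty$ with all other data fixed, then $C_{\rm base}\le(1+o(1))\,C^*$.*

*Proof.* As before, we may assume $p'>0$. The additive bound then follows from Theorem 8(c).

Let $\zeta\le\infty$ be the essential supremum of $d(1,N)$. Consider penalties tending to infinity and corresponding policies whose costs stay bounded. Their profiles satisfy $\delta\to0$. Corollary 6 then forces $\liminf\bar S\ge\zeta$. Since $H=\bar S-r\tau$, equation (4.6) gives
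$$\liminf_{p\to\infty}C^*\ge h(\zeta-\mu\tau)+\kappa.$$

If $\zeta=\infty$, then $C^*\to\infty$ and the additive bound suffices. If $\zeta<\infty$, then $\omega(\zeta)=0$. The base-stock policy with level $\zeta$ therefore costs exactly $h(\zeta-\mu\tau)+\kappa$ for every $p$, which proves the claim. When this number is zero, both $C_{\rm base}$ and $C^*$ are zero. □

We close with two examples in which Assumption 2 is dropped. In both, demand is one unit per period and $h_1=0$. The first shows that no constant can replace 4 when orders cross, even if lead times are i.i.d. with mean one.

**Example 1.** Let $K\ge2$, $h_2=K$, and $p=1$. Lead times are i.i.d., equal to $K$ with probability $1/K$ and to 0 otherwise. An order that does not arrive at once is known to be due $K$ periods later. Consider ordering one unit in each period, except when a delayed unit is due. This policy holds no stock and costs at most $1/K$.

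We show that every policy $(S,R)$ costs at least $1/40$. We may assume that its upper average loss is at most $1/20$, so $R\ge3/4$. Call period $n$ *good* if $y_n\ge3/4$. By Markov's inequality, the long-run average probability that a period is not good is at most $1/5$. Since $q_{n+1}\ge\min\{R,y_n\}$, the order following a good period is at least $3/4$. If that order is not delayed, its own period is also good.

For $s>K$, consider three events:

1. Period $s$ is good.
2. For some $t\in(s-K,s]$, order $t$ is delayed and period $t-1$ is good.
3. None of the orders $s+1,\dots,s+K$ is delayed.

If all three occur, two orders of size at least $3/4$ arrive in period $t+K$. Hence $i_{s+1}+\dots+i_{s+K}\ge1/2$.

The first two events occur together with probability at least
$$1-(1-1/K)^K-P(s\text{ is not good})-\frac1K\sum_{t=s-K+1}^{s}P(t-1\text{ is not good}).$$
The lower average of this expression over $s$ is at least $1-e^{-1}-2/5>1/5$. The third event is independent of the first two and has probability at least $1/4$. The average holding cost is therefore at least $\frac12\cdot\frac15\cdot\frac14=\frac1{40}$. The ratio to the optimal cost is at least $K/40$. □

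The second example shows that the absence of crossing is not enough when delays are predictable.

**Example 2.** Let $K\ge3$, $h_2=1$, and $p=K$. Let $L(n)=1$ if $K$ divides $n$, and $L(n)=0$ otherwise. Orders do not cross. Consider ordering two units just before each multiple of $K$, none at the multiple, and one in every other period. This policy costs $1/K$.

Now take any policy $(S,R)$ and a positive multiple $t$ of $K$. For $t+2\le n\le t+K-1$,
$$i_n=(\min\{i_{n-1}+R,\,S\}-1)^+.$$
The nonnegative sequence $i_{t+1},\dots,i_{t+K-1}$ is nonincreasing if $\min\{R,S\}\le1$, and it is concave otherwise. In either case its sum is at least $(K-1)z/2$, where $z=i_{t+K-1}$.

Nothing arrives in period $t+K$. The cost of periods $t+1,\dots,t+K$ is therefore at least
$$(K-1)z/2+K(1-z)^+\ge(K-1)/2.$$
The average cost is at least $1/3$, and the ratio to the optimal cost is at least $K/3$. □

## 6. Conclusion

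For lost-sales systems with linear costs, i.i.d. finite-mean demand, and independent Kaplan lead times, a rule that observes only the inventory position comes within a factor of four of the optimal average cost. When $p\ge2h\tau/3$, the base-stock policies studied by Janakiraman and Roundy (2004) already achieve this. For smaller penalties, an explicit one-parameter family of capped policies does.

We do not claim that the constants are sharp, and the exact worst-case ratio remains open. The examples show that any uniform guarantee for crossing or predictable lead times will require a richer class of policies.

## Appendix. Long-Run Averages of an Arbitrary Policy

*Proof of Lemma 4.* Since $\pi_n\ge i_n$ and $h>0$, finite cost implies $\sum_{t\le n}Ei_t=O(n)$. Also, $Ei_{n+j}\ge Ei_n-j\mu$ for $j\ge0$. Suppose that $Ei_n\ge\varepsilon n$ infinitely often, for some $0<\varepsilon\le\mu$. For those $n$,
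$$\sum_{t\le2n}Ei_t\ge\varepsilon^2n^2/(4\mu),$$
which is a contradiction. Hence $Ei_n=o(n)$.

Choose $k$ with $P(L=k)>0$. We have $q_n\mathbf 1\{L(n)=k\}\le i_{n+k}+D_{n+k}$, and $q_n$ is independent of $L(n)$. Thus $Eq_n$ is finite and $o(n)$. By the same independence,
$$E(\pi_n-i_n)=\sum_{u\ge0}P(L>u)\,Eq_{n-u}=o(n).\tag{A.1}$$
Therefore $EQ_n-EY_n=E\pi_n=o(n)$. Since $EY_n\le\mu n$, the sequence $EQ_n/n$ is bounded.

Choose horizons $n_k$ along which the average cost tends to $C(\phi)$, the average of $Ei_n$ tends to some $H$, and $EY_{n_k}/n_k$ tends to some $r\in[0,\mu]$. For each fixed $j$, both $EQ_{n_k+j}/n_k$ and $EY_{n_k+j}/n_k$ tend to $r$. This gives $\langle q_{n+j}\rangle=r$ and $\langle l_{n+j}\rangle=\delta$. The formula for summable weights follows by dominated convergence.

Applying that formula to (A.1) gives $\langle\pi_n\rangle=H+r(\tau-1)$. The remaining claims follow from $Q_n-Y_{n-1}=\pi_n+y_n$ and the definition of $C(\phi)$. □

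## References

Baccelli, F., G. Cohen, G. J. Olsder, J.-P. Quadrat. 1992. *Synchronization and Linearity*. Wiley, Chichester, UK.

Bai, X., X. Chen, M. Li, A. Stolyar. 2023. Asymptotic optimality of open-loop policies in lost-sales inventory models with stochastic lead times. Working paper.

Ehrhardt, R. 1984. $(s,S)$ policies for a dynamic inventory model with stochastic lead times. *Oper. Res.* **32**(1) 121–132.

Goldberg, D. A., D. A. Katz-Rogozhnikov, Y. Lu, M. Sharma, M. S. Squillante. 2016. Asymptotic optimality of constant-order policies for lost sales inventory models with large lead times. *Math. Oper. Res.* **41**(3) 898–913.

Hu, M. 2026. A tight $\sqrt2$ guarantee for base stock and a 1.6 guarantee for $(r,Q)$ policies in continuous-review lost-sales inventory systems. arXiv:2610.34576.

Hu, M. 2027. An $e/(e-1)$ guarantee for capped base-surge or dual-index policies in periodic-review dual-sourcing. arXiv:2612.43377.

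Huh, W. T., G. Janakiraman, J. A. Muckstadt, P. Rusmevichientong. 2009. Asymptotic optimality of order-up-to policies in lost sales inventory systems. *Management Sci.* **55**(3) 404–420.

Janakiraman, G., R. O. Roundy. 2004. Lost-sales problems with stochastic lead times: Convexity results for base-stock policies. *Oper. Res.* **52**(5) 795–803.

Kaplan, R. 1970. A dynamic inventory model with stochastic lead times. *Management Sci.* **16**(7) 491–507.

Karlin, S., H. Scarf. 1958. Inventory models of the Arrow-Harris-Marschak type with time lag. *Studies in the Mathematical Theory of Inventory and Production*. Stanford University Press, Stanford, CA, 155–178.

Levi, R., G. Janakiraman, M. Nagarajan. 2008. A 2-approximation algorithm for stochastic inventory control models with lost sales. *Math. Oper. Res.* **33**(2) 351–374.

Loynes, R. M. 1962. The stability of a queue with non-independent inter-arrival and service times. *Proc. Cambridge Philos. Soc.* **58**(3) 497–520.

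Nahmias, S. 1979. Simple approximations for a variety of dynamic leadtime lost-sales inventory models. *Oper. Res.* **27**(5) 904–924.

Samuel-Cahn, E. 1984. Comparison of threshold stop rules and maximum for independent nonnegative random variables. *Ann. Probab.* **12**(4) 1213–1216.

Xin, L. 2021. Understanding the performance of capped base-stock policies in lost-sales inventory models. *Oper. Res.* **69**(1) 61–70.

Xin, L. 2026. Working paper proving a $7/3$ guarantee for capped base-stock policies. Cited as reported in Hu (2026, 2027).

Xin, L., D. A. Goldberg. 2016. Optimality gap of constant-order policies decays exponentially in the lead time for lost sales models. *Oper. Res.* **64**(6) 1556–1565.

Zipkin, P. 2008. On the structure of lost-sales inventory models. *Oper. Res.* **56**(4) 937–944.
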